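\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of an Unknown Arm Geometry\\ in Nonparametric Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a contextual bandit with $K$ arms and contexts $x\in[0,1]^d$, in which arm $a$ has mean reward $g(x,\theta_a)$. The function $g$ is Lipschitz in $x$ and $\beta$-H\"older in $\theta\in[0,1]^p$, and neither $g$ nor the positions $\theta_a$ are known. The set of available arms may be a piecewise constant function of the context. We determine the minimax regret, up to a factor $T^{o(1)}$, for all $d$, $p$, $\beta$ and all polynomial growth rates of $K$. With $q=p/\beta$, hiding the positions adds
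$\min\{K\sqrt T,\,K^{1/(2q+2)}T^{(2q+1)/(2q+2)}\}$
to the regret, until the total reaches the cost of learning each arm separately. This price does not involve the context dimension, but the arm dimension counts twice in it. The algorithm finds its own estimation errors with a container argument. The lower bound comes from Ruzsa--Szemer\'edi graphs, and for large $p$ the doubling persists with one-dimensional contexts and all arms available.
\end{abstract}

\section{Introduction}

A contextual bandit algorithm with many arms has to share observations between similar arms. When the similarities are given, the benefit is well understood. Suppose that the contexts have dimension $d$ and that the reward is a $\beta$-smooth function of a known position of the arm in $[0,1]^p$. The regret is then of order $T^{(d+q+1)/(d+q+2)}$ with $q=p/\beta$, however many arms there are. Without sharing, it is of order $K^{1/(d+2)}T^{(d+1)/(d+2)}$.

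Wanigasekara and Yu \cite{WY} asked whether an algorithm can obtain this benefit when it is told nothing about the arms, and what it must pay to learn their relationships. They gave an algorithm that clusters arms by estimated distances, and proved an instance-dependent regret bound. That bound counts every near-optimal arm separately. In the worst case it is $\tO(K^{1/3}T^{2/3})$ for $d=1$, even if the arms are copies of a few types, so it does not certify a gain from sharing. We address the quantitative form of their question: {\em exactly how much regret does it cost not to know the geometry of the arms?}

\paragraph{Contributions}
As in Slivkins' model for a known metric \cite{Sli14}, we let each context have its own set of feasible arms, which we call its menu. Menus are constant at the scale at which contexts are discretized. We prove that the minimax regret is
\begin{equation}\label{eq:rate}
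R^*=\min\Big\{\underbrace{K^{\frac1{d+2}}T^{\frac{d+1}{d+2}}}_{\text{no sharing}},\ \
\underbrace{T^{\frac{d+q+1}{d+q+2}}}_{\text{known geometry}}+
\underbrace{\min\big\{K\sqrt T,\ K^{\frac1{2q+2}}T^{\frac{2q+1}{2q+2}}\big\}}_{\text{learning the geometry}}\Big\}.
\end{equation}
The upper bound holds up to logarithmic factors, and the lower bound up to $e^{O(\sqrt{\log T})}$. The result covers every smoothness $\beta>0$ and arbitrary positions $\theta_a$. It needs no separation, density, margin or incoherence condition.

The upper bound follows from a general theorem. Suppose that the contexts split into $S$ cells and that the arms lie near a union of $\Theta$ unknown subspaces of fixed dimension. Up to the approximation error, we obtain regret
\[
\tO\Big(\sqrt{(\Theta S+\Theta^2K)\,T}\Big).
\]
The term $\Theta S$ is needed even when the structure is known. The term $\Theta^2K$ is unexpected, since the model has only $O(\Theta S+K)$ parameters, and testing each arm against each subspace takes only $\Theta K$ tests. We show that the square is necessary. This is the origin of the $2q$ in \eqref{eq:rate}.

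The square does not depend on having menus. In the setting of \cite{WY}, where $d=1$ and all arms are always available, a sufficiently smooth reward can imitate the hard menus. For example, take $q=1/2$ and $K=T^{1/4}$. Known positions give regret $T^{5/7}$, and so would a learning cost of $\Theta K$. Yet the minimax exponent tends to $3/4$ as $p\to\infty$, and $3/4$ is the exponent of sharing nothing.

Our algorithm uses exhaustive search, so the upper bounds are statistical and not computational. For the subclass in which all arms are always available, the upper bound always applies, but we prove it nearly tight only in the range of Theorem~\ref{thm:full}.

\paragraph{Related Work}
Nonparametric contextual bandits without sharing are studied in \cite{PR13}. Known metrics are treated in \cite{LPP10,Sli14}, and higher smoothness in a known arm coordinate in \cite{LWS21}. Other work receives the similarities in the form of a tree \cite{Sli11,Eld26}. Yu \cite{Yu22} studies offline estimation of a smooth matrix whose covariates are observed on one side only.

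A second line of work learns discrete hidden structure. Gentile et al.\ \cite{GLZ14} cluster linear models under a separation condition. When $S$ contexts form $\Theta$ groups with identical rewards, Lee et al.\ \cite{Lee23} obtain regret $\tO(\sqrt{\Theta^3(S+K)T})$. Lu and Zhang \cite{LZ26} recently improved this to the optimal $\tO(\sqrt{\Theta(S+K)T})$. Their algorithm, like those of Azizi et al.\ \cite{Azi22}, looks for a short list of arms that serves nearly all contexts. No such list need exist here. With full menus and a reward such as $1-|x-\theta|^2$, accuracy $\eps$ can require order $\eps^{-p/2}$ arms, which is far more than $\eps^{-p/\beta}$ when $\beta>2$. An optimal algorithm has to interpolate between arms whose positions it does not know.

The case of a single subspace is the contextual low-rank bandit. Jedra et al.\ \cite{Jed24} give an efficient algorithm with regret $\tO((S+K)^{3/4}\sqrt T)$ for incoherent, well-conditioned matrices of fixed rank. The case $\Theta=1$ of our theorem gives $\tO(\sqrt{(S+K)T})$. Our concern is the sharp dependence on $\Theta$, since it determines the nonparametric exponents. Adaptive matrix completion \cite{KS13,BZ16} handles subspaces and their unions by observing entire columns, which a regret-minimizing algorithm cannot afford.

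We borrow several ideas. The outer loop is phased elimination \cite{AO10}. Lemma~\ref{lem:short} is a bound of eluder type \cite{RVR13}. Describing a superset of an unknown set by a short fingerprint is the container method of Kleitman and Winston \cite{KW82}. Graphs that decompose into large induced matchings go back to Ruzsa and Szemer\'edi \cite{RS78}. Ours is a variant of the constructions based on Behrend's spheres \cite{Beh46,AMS12}, and such graphs are also used in streaming lower bounds \cite{GKK12}.

\section{Problem Statement}\label{sec:problem}

In each trial $t\in[T]$, a context $x_t$ is drawn independently and uniformly from $[0,1]^d$. The algorithm chooses an arm $a_t$ from a known nonempty menu $\cA(x_t)\subseteq[K]$. It observes $f_{a_t}(x_t)+\xi_t$, where $f_a$ takes values in $[0,1]$ and the $\xi_t$ are independent standard Gaussians. The menus are {\em full} if $\cA(x)=[K]$ for all $x$. The regret is
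\[
R(T)=\sum_{t=1}^T\Big(\max_{a\in\cA(x_t)}f_a(x_t)-f_{a_t}(x_t)\Big).
\]

\paragraph{General Model}
An instance is {\em $(S,\Theta,r,\gamma_0)$-structured} if two conditions hold. First, there is a known partition of the contexts into $S$ cells of equal measure, and the menu is constant on each cell. Second, there are unknown types $j(a)\in[\Theta]$, features $\psi_a\in[-1,1]^r$ and coefficients $u_{c,j}\in[-1,1]^r$ such that
\begin{equation}\label{eq:model}
|f_a(x)-\ip{u_{c,j(a)}}{\psi_a}|\le\gamma_0
\qquad\text{for every cell }c,\ x\in c,\ a\in\cA(x).
\end{equation}
The algorithm knows $T$, $\Theta$, $r$ and $\gamma_0$. The complexity of this model will turn out to be
\begin{equation}\label{eq:M}
M(S,K,\Theta)=\min\big\{SK,\ \Theta S+K\min(K,\Theta^2)\big\}.
\end{equation}

\paragraph{Smooth Model}
Fix integers $d,p\ge1$ and reals $\beta>0$ and $\alpha\in(0,1)$, all known to the algorithm. Put $K=\lceil T^\alpha\rceil$, $q=p/\beta$ and $\underline\beta=\lceil\beta\rceil-1$. Let $f_a(x)=g(x,\theta_a)$, where the $\theta_a\in[0,1]^p$ are unknown. The unknown function $g$ takes values in $[0,1]$ and is $1$-Lipschitz in $x$. Its $\theta$-derivatives of order at most $\underline\beta$ are bounded by $1$, and those of order $\underline\beta$ are $(\beta-\underline\beta)$-H\"older in $\theta$ with constant $1$.

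Let $\eps_*$ be the unique positive solution of
\begin{equation}\label{eq:eps}
T\eps^2=M(\eps^{-d},K,\eps^{-q}).
\end{equation}
Solving for each term of \eqref{eq:M} separately shows that $T\eps_*$ is within a constant factor of $R^*$, and that $\eps_*\le(K/T)^{1/(d+2)}$. The cells are the dyadic cubes whose side lies in $[\eps_*,2\eps_*)$. We allow any menus that are constant on each cell, including full menus.

\section{Algorithm Intuition}

First suppose that the types and features are known. In each cell, an oracle algorithm keeps a set of active arms, all within $\Delta$ of optimal. It samples a few active arms of each type that span the others, and infers the remaining rewards. It then removes the arms that are worse than $\Delta/2$. Each such phase measures $\tO(\Theta S)$ cell-arm pairs.

Without the types and features, we can still fit the model to a random sample of active pairs. The fit is accurate on most pairs. This is not enough, because one wrong entry per cell may hide the best arm in every cell. Nor can we repair the fit by measuring arms in cells where they are inactive, since there they are costly or unavailable. The algorithm must locate a sparse set of its own errors while staying inside an arbitrary set of active pairs.

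\paragraph{Locating Errors}
Consider pure types, with $D$ active arms and one wrong estimate in each cell. A random measurement hits an error with probability $1/D$. Imagine an adviser who can reveal the reward of a type $j$ in a cell $c$, and point out the error in that cell. Any other arm whose estimate in $c$ differs from that reward is not of type $j$. Let the adviser give such a hint only if it rules out $k$ new arm-type combinations. After at most $\Theta K/k$ hints the adviser stops. At that point, for every cell and type, the true reward disagrees with fewer than about $k$ remaining candidates. This confines the errors to a set of $\tO(\Theta k)$ pairs per cell that can be computed from the hints. We call this set a {\em container}.

There is no adviser, but there are only $\exp(\tO(\Theta K/k))$ sequences of hints. A random sample containing $\tO(\Theta K/k)$ errors is therefore enough to select containers that hold most errors. With $k$ slightly below $D/\Theta$, this halves the search space using about $D\cdot\Theta K/k\approx\Theta^2K$ measurements, whatever the value of $D$. We repeat until the errors are dense, and then refit the model on what remains. A few cells with unusually many errors could mislead the selection, so we find and discard them first.

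\section{Algorithm Statement}\label{sec:alg}

Write $M=M(S,K,\Theta)$. We may assume that $\Theta\le K$, that $S,K\le T$, and that $T$ exceeds a constant depending on $r$. Let $\Gamma$ be the set of points of $[-1,1]^r$ whose coordinates are multiples of $1/T$. A {\em model matrix} is a matrix $(c,a)\mapsto\ip{u_{c,j(a)}}{\psi_a}$ with all vectors in $\Gamma$. By rounding, we take the true parameters to lie in $\Gamma$. Their model matrix $F$ satisfies \eqref{eq:model} with error $\gamma_1=\gamma_0+r/T$.

Put
\[
L=\lceil\log_2T\rceil,\qquad m=128C_0L^3,\qquad \ell=C_1L^{r+1},\qquad
\eps=\max\{\sqrt{M/T},\,144L\gamma_1\}.
\]
Here $C_0,\dots,C_3$ are integers, each sufficiently large in terms of $r$ and the preceding ones.

\paragraph{Elimination Rule}
Initially every arm on the menu of a cell is active in that cell. The algorithm runs phases $\Delta=2,1,\frac12,\dots$ as long as $\Delta\ge\eps$. In phase $\Delta$ it sets
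\begin{equation}\label{eq:params}
\gamma=\frac{\Delta}{72L},\qquad E=\frac{S\eps}{\Delta},\qquad
n=\Big\lceil C_3L^2m^3\ell^2\,\frac ME\Big\rceil,\qquad
n_\gamma=\Big\lceil\frac{C_0L}{\gamma^2}\Big\rceil .
\end{equation}
The number $E$ is roughly the number of cells on which the phase may fail. The subroutine \textsc{Complete} below discards some cells and estimates the active pairs in the others by a table $\hat f$. In each undiscarded cell, an arm stays active if its estimate is within $\Delta/4$ of the largest estimate of an active arm. Discarded cells keep their active sets. After the last phase, the algorithm plays any active arm.

\paragraph{Queries}
A {\em query} of an active pair $(c,a)$ returns the average $y(c,a)$ of $n_\gamma$ rewards of arm $a$ in cell $c$. A query repeated in the same phase returns the same value. Queries are made in batches of at most $2n$ per cell, and a batch lasts $4Snn_\gamma$ trials. When a context arrives, the algorithm works on a pending query in its cell, or plays any active arm if there is none. If a batch is too large or is not finished in time, or if a step below cannot be carried out, the algorithm plays arbitrarily from then on.

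Given a table $\hat f$ and a threshold $\eta$, call a pair a {\em weak error} if $|\hat f-y|>\eta$ there, and a {\em strong error} if $|\hat f-y|>\eta+4\gamma$. A query reveals whether a pair is an error.

\paragraph{Containers}
Fix $\hat f$, $\eta$, a set of arms $W$, a set of pairs $P\subseteq[S]\times W$ and an integer $k\ge1$. A {\em program} acts on candidate sets $\Psi_{a,j}\subseteq\Gamma$, for $a\in W$ and $j\in[\Theta]$, and on a set $Q\subseteq P$. Initially $\Psi_{a,j}=\Gamma$ and $Q=P$. For $u\in\Gamma$ define
\begin{align*}
\dis(c,a,j,u)&=\max_{\psi\in\Psi_{a,j}}|\ip u\psi-\hat f(c,a)|\qquad(\max\emptyset=0),\\
V(c,j,u)&=\{a:(c,a)\in Q,\ \dis(c,a,j,u)>\eta+2\gamma\}.
\end{align*}
Let $V_k(c,j,u)$ consist of the $k$ smallest elements of $V(c,j,u)$, or of all of them if there are fewer. A program is a finite sequence of instructions of three kinds.
\begin{itemize}[leftmargin=*,itemsep=0pt]
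\item $\textsc{Label}(a,j,\psi)$ sets $\Psi_{a,j}=\{\psi\}$, and $\Psi_{a,j'}=\emptyset$ for $j'\ne j$.
\item $\textsc{Cut}(c,j,u,X)$, where $X\subseteq W$, acts on each arm $a\in V_k(c,j,u)\setminus X$. It deletes from $\Psi_{a,j}$ every $\psi$ with $|\ip u\psi-\hat f(c,a)|>\eta+\gamma$.
\item $\textsc{Skip}(c,j,u)$ deletes from $Q$ the pairs $(c,a)$ with $a\in V_k(c,j,u)$.
\end{itemize}
The {\em container} of the program is computed from its final state:
\begin{equation}\label{eq:container}
(P\setminus Q)\ \cup\ \big\{(c,a)\in Q:\ \exists\, j,u\text{ with }|V(c,j,u)|<k\text{ and }\dis(c,a,j,u)>\eta+3\gamma\big\}.
\end{equation}
Running a program requires no queries. A cell, an arm, a type or a point of $\Gamma$ is encoded in $O(L)$ bits. For reals $s\ge1$ and $N>0$, let $\cC(P,W,k,s,N)$ be the family of containers that have at most $\Theta k\ell+2s$ pairs in every cell and come from a program of at most
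\begin{equation}\label{eq:h}
h=C_2L\Big(\frac Nk+\min\Big\{|W|,\ \frac{s\Theta\ell|W|}k\Big\}\Big)
\end{equation}
bits.

\paragraph{Narrowing the Search}
The subroutine $\textsc{Narrow}(P,W,s,N)$ starts with $D=|W|$. While $D>D_s:=8m(\Theta\ell+s)$, it does the following.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item Query each pair of $P$ independently with probability $\rho=\min(1,n/D)$.
\item Let $k=\lfloor D/(4m\Theta\ell)\rfloor$. Choose $m$ members of $\cC(P,W,k,s,N)$, with repetition allowed, whose union contains the largest number of the weak errors just queried.
\item Replace $P$ by this union, and $D$ by $D/2$.
\end{enumerate}
It then returns $P$. Each container used has at most $D/(2m)$ pairs per cell. Hence $P$ always has at most $D$ pairs per cell, and the output has at most $D_s$.

\paragraph{Completing the Active Pairs}
The subroutine \textsc{Complete} starts with $\hat f=0$ and with $G$ equal to the set of active pairs. Let $I=\lceil\log_2(SK/E)\rceil$. In round $i=0,\dots,I-1$, it sets $N=2^{-i}SK$, $s=N/E$ and $\eta=4i\gamma$, and takes three steps.
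\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item {\em Discard.} For each $b\in\{s,2s,4s,\dots\}$ with $b<K$, repeat the following test $C_0L$ times. Form $W$ by keeping each arm independently with probability $\tau=\min(1,C_0L/b)$. Query every pair returned by
$\textsc{Narrow}(G\cap([S]\times W),\,W,\,4C_0L,\,2\tau N)$.
If these queries show a weak error in at most $2\tau N$ cells, mark those cells. When all tests are over, discard the marked cells and remove their pairs from $G$.
\item {\em Locate.} Set $P=\textsc{Narrow}(G,[K],s,N)$.
\item {\em Refit.} Query each pair of $P$ independently with probability $\min(1,n/D_s)$. Find a model matrix that is within $\gamma$ of all these answers, and overwrite $\hat f$ with it on $P$.
\end{enumerate}
In the special case $M=SK$, \textsc{Complete} instead queries all active pairs in one batch and returns $\hat f=y$. This is possible because then $n\ge K$.

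\section{Performance Guarantees}

\begin{theorem}\label{thm:general}
On every $(S,\Theta,r,\gamma_0)$-structured instance, the algorithm satisfies
\[
\E[R(T)]=\tO\Big(\gamma_0T+\sqrt{M(S,K,\Theta)\,T}\Big),
\]
where $\tO$ hides a constant depending on $r$ and a factor $(\log T)^{O(r)}$.
\end{theorem}

The approximation error $\gamma_0$ is not multiplied by any power of $\Theta$. This matters in the smooth model, where $\Theta$ grows polynomially with $T$. We apply the theorem to the two kinds of hidden structure considered in \cite{WY}.

\paragraph{Finite Types}
Suppose that there are only $\Theta$ distinct reward functions, each $1$-Lipschitz. Take $r=1$, $\psi_a=1$, and cubic cells with side of order $(\Theta/T)^{1/(d+2)}$. For any menus that are constant on these cells,
\[
\E[R(T)]=\tO\Big(\Theta^{\frac1{d+2}}T^{\frac{d+1}{d+2}}+\Theta\sqrt{KT}\Big).
\]
The nonparametric term depends only on the number of types, and $K$ enters at the parametric rate.

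\paragraph{Smooth with Respect to a Continuous Arm Space}
Split $[0,1]^p$ into $\Theta=\lceil\eps_*^{-1/\beta}\rceil^p$ equal cubes, and let $j(a)$ be the cube that contains $\theta_a$. Let $\psi_a$ list the monomials of degree at most $\underline\beta$ in the displacement of $\theta_a$ from the center of that cube. Let $u_{c,j}$ list the corresponding Taylor coefficients of $g$ at the centers of cell $c$ and cube $j$. Taylor's theorem gives \eqref{eq:model} with $r=\binom{p+\underline\beta}{p}$ and $\gamma_0=O(\eps_*)$. Also $M=O(T\eps_*^2)$ by \eqref{eq:eps}. Theorem~\ref{thm:general} therefore yields the following.

\begin{theorem}\label{thm:smooth}
In the smooth model, $\E[R(T)]=\tO(R^*)$ for every instance and all allowed menus.
\end{theorem}

For $q<d$, this is at most the known-geometry rate $T^{(d+q+1)/(d+q+2)}$, up to logarithms, whenever
\[
\alpha\le\frac{\max\{(d+q)/2,\ d-q\}}{d+q+2}.
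\]
Without sharing, the same rate is attained only for $\alpha\le q/(d+q+2)$.

\section{Lower Bounds}

In this section $T$ is sufficiently large, and the constants $c,C>0$ depend only on $d,p,\beta,\alpha$.

\begin{theorem}\label{thm:lower}
In the smooth model there are allowed menus for which every algorithm, on some instance, has
\[
\E[R(T)]\ge R^*\,e^{-C\sqrt{\log T}}.
\]
\end{theorem}

Theorems~\ref{thm:smooth} and~\ref{thm:lower} together prove \eqref{eq:rate}. One consequence is a threshold in the dimensions. If $K\ge\eps_*^{-d}$, then hidden geometry improves the minimax exponent over no sharing if and only if $d>2q$.

The hard instances place a bipartite graph of degree about $\Theta$ between blocks of cells and groups of nearly identical arms. Each edge hides one special arm in its group. That arm is better than the rest on about a $1/\Theta$ fraction of the cells in the edge's block. To test one arm, an algorithm must try about $\Theta$ blocks, and about $\Theta$ cells in each. This appears to need a separate type for every edge. However, the edges of an induced matching can share a type, because no block that uses one of their special arms can see another. Ruzsa--Szemer\'edi graphs split into about $\Theta$ induced matchings, so $\Theta$ types suffice.

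When all arms are available, a polynomial penalty in a few latent coordinates can take the place of the menus.

\begin{theorem}\label{thm:full}
Consider the smooth model with $d=1$, $p\ge9$ and full menus. Suppose that $K\eps_*=O(1)$, which holds in particular when $\alpha\le1/4$. Then every algorithm, on some instance, has
\[
\E[R(T)]\ge c\,R^*\,K^{-2/\lfloor\sqrt p\rfloor}.
\]
\end{theorem}

In this range, for fixed $q$, the minimax exponent with full menus therefore converges to that of \eqref{eq:rate} as $p\to\infty$. For $q=1/2$ and $\alpha=1/4$, the lower bound is of order $T^{3/4-1/(2\lfloor\sqrt p\rfloor)}$. This is the example from the introduction. We do not determine the exponent with full menus for a fixed $p$, and it may be smaller than that of \eqref{eq:rate}.

\appendix

\section{Proof Sketch}

We state the four lemmas behind Theorem~\ref{thm:general} here, and prove them in the next two sections. The theorem is trivial if $\eps>1$, so assume $\eps\le1$. In every phase, $1/T\le\gamma\le1$ and $S/T\le E\le S$. Consequently $I\le2L$, and every threshold satisfies $\eta\le8L\gamma$.

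For these lemmas, fix a phase and treat $y$ as a deterministic table with
\begin{equation}\label{eq:good}
|y(c,a)-F(c,a)|\le\gamma\quad\text{on all active pairs}.
\end{equation}
Probabilities refer to the random choices of the algorithm. Appendix~\ref{app:final} justifies this view.

The first lemma limits how often a linear prediction can be contradicted. Its two tolerances differ only by an additive $\gamma$, which lets the thresholds grow additively over the rounds.

\begin{lemma}\label{lem:short}
Let $0\le\zeta\le10L\gamma$. Suppose that $v_i,w_i\in[-1,1]^r$ and $z_i\in\mathbb R$, for $i\in[J]$, satisfy
\[
|\ip{w_i}{v_{i'}}-z_{i'}|\le\zeta\ \text{ for all }i'<i,
\qquad |\ip{w_i}{v_i}-z_i|>\zeta+\gamma .
\]
Then $J\le\ell$.
\end{lemma}

Given $P$ and $s$, call a cell {\em light} if it has at most $s$ weak errors in $P$. The {\em targets} are the strong errors of $P$ that lie in light cells. The next lemma is the main step. It makes no assumption on the table $\hat f$ or on the shape of $P$.

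\begin{lemma}\label{lem:container}
If $P$ has at most $N$ weak errors, then some member of $\cC(P,W,k,s,N)$ contains every target.
\end{lemma}

\begin{lemma}\label{lem:narrow}
Let $M<SK$. Suppose that $P$ has at most $N$ weak errors and that $s|W|/N\le4C_0LK/E$. With probability at least $1-T^{-3}$, the output of $\textsc{Narrow}(P,W,s,N)$ contains all but $4LN/m$ of the targets.
\end{lemma}

\begin{lemma}\label{lem:complete}
\textsc{Complete} uses $O(L^4)$ batches. With probability at least $1-T^{-2}$, each batch has at most $2n$ queries per cell, and all but $O(L^4E)$ cells are undiscarded and satisfy $|\hat f-F|\le9L\gamma$ on every active pair.
\end{lemma}

\section{Proof of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Define the nested convex sets
\[
B_i=\{w\in[-2,2]^r:\ |\ip w{v_{i'}}-z_{i'}|\le\zeta+\gamma/2\text{ for all }i'<i\}.
\]
The set $B_i$ contains the cube of side $\gamma/r$ centered at $w_i$. Let $\lambda=\gamma/(4\zeta+4\gamma)$. For $i<J$, the set $(1-\lambda)w_i+\lambda B_{i+1}$ lies in $B_i$ by convexity. Each of its points $w$ satisfies
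\[
|\ip w{v_i}-z_i|>(1-\lambda)(\zeta+\gamma)-\lambda(\zeta+\gamma)=\zeta+\gamma/2,
\]
so this set is disjoint from $B_{i+1}$. Hence $\mathrm{vol}(B_i)\ge(1+\lambda^r)\,\mathrm{vol}(B_{i+1})$, and therefore $(1+\lambda^r)^{J-1}\le(4r/\gamma)^r$. Since $\lambda\ge1/(44L)$ and $\gamma\ge1/T$, we get $J=O(L^{r+1})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:container}]
{\em Size.} We first show that, for any program, the second set in \eqref{eq:container} has at most $\Theta k\ell$ pairs per cell. In particular, the empty program shows that the family is never empty.

Fix $c$ and $j$, and let $A$ be the set of arms that enter the second set through this $j$. Pick $a_1\in A$, together with $u_1\in\Gamma$ and $\psi_1\in\Psi_{a_1,j}$ such that
\[
|V(c,j,u_1)|<k,\qquad |\ip{u_1}{\psi_1}-\hat f(c,a_1)|>\eta+3\gamma .
\]
Delete $V(c,j,u_1)$, which contains $a_1$, from $A$, and repeat until $A$ is empty. This makes at least $|A|/k$ picks. If $i'>i$, then $a_{i'}\notin V(c,j,u_i)$, so $|\ip{u_i}{\psi_{i'}}-\hat f(c,a_{i'})|\le\eta+2\gamma$. In reverse order, the picks thus satisfy Lemma~\ref{lem:short} with $w=u$, $v=\psi$ and $\zeta=\eta+2\gamma$. Hence $|A|\le k\ell$.

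{\em The program.} We build a program from the true coefficients $u_{c,j}$. While some light cell $c$ and type $j$ have $|V(c,j,u_{c,j})|\ge k$, let $X$ be the set of arms $a\in V_k(c,j,u_{c,j})$ for which $(c,a)$ is a weak error. If $|X|\ge k/2$, issue $\textsc{Skip}(c,j,u_{c,j})$. Otherwise issue $\textsc{Cut}(c,j,u_{c,j},X)$.

Each \textsc{Skip} removes $k$ pairs from $Q$, at least half of which are weak errors. So there are at most $2N/k$ such instructions, and they remove at most $2s$ pairs from any one cell. This gives the required bound of $\Theta k\ell+2s$ pairs per cell.

Now consider the successive \textsc{Cut} instructions that act on one set $\Psi_{a,j}$. Just before each of them, the set contains a feature that violates the new constraint by more than $\eta+2\gamma$. That feature satisfies all earlier constraints to within $\eta+\gamma$. By Lemma~\ref{lem:short}, with $w=\psi$, $v=u$ and $\zeta=\eta+\gamma$, each set is cut at most $\ell$ times. Every \textsc{Cut} acts on more than $k/2$ of the $\Theta|W|$ sets, so there are at most $2\Theta\ell|W|/k$ of these instructions. Each takes $O(sL)$ bits, because $c$ is light and so $|X|\le s$. The construction therefore stops, with a program of $O(L(N+s\Theta\ell|W|)/k)$ bits.

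{\em Coverage.} The true feature $\psi_a$ is never deleted from $\Psi_{a,j(a)}$. Indeed, a \textsc{Cut} acts only on pairs that are not weak errors, and for these $|F-\hat f|\le\eta+\gamma$ by \eqref{eq:good}. Let $(c,a)$ be a target that is still in $Q$ at the end, and let $j=j(a)$. Since the construction has stopped, $|V(c,j,u_{c,j})|<k$. Moreover,
\[
\dis(c,a,j,u_{c,j})\ge|F(c,a)-\hat f(c,a)|>\eta+3\gamma.
\]
So $(c,a)$ is in the container. Targets outside $Q$ are in it by definition.

{\em The other length bound.} Alternatively, start with $\textsc{Label}(a,j(a),\psi_a)$ for every $a\in W$, and then continue as above. Now $a\in V(c,j,u_{c,j})$ forces $j=j(a)$ and $|F(c,a)-\hat f(c,a)|>\eta+2\gamma$, so $(c,a)$ is a weak error. No \textsc{Cut} is ever issued, and the program has $O(L(N/k+|W|))$ bits. The size and coverage arguments are unchanged. The shorter of the two programs satisfies \eqref{eq:h}.
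\end{proof}

\section{Bounding Probability of Bad Events}

We use the following Chernoff bounds for a sum $Z$ of independent Bernoulli variables. If $\E Z\le\mu$, then $\Prob(Z>2\mu)\le e^{-\mu/3}$. If $\E Z\ge\mu$, then $\Prob(Z\le\mu/2)\le e^{-\mu/8}$.

\begin{proof}[Proof of Lemma~\ref{lem:narrow}]
There are at most $L$ iterations. As $P$ shrinks, light cells stay light, so surviving targets remain targets. It is enough to show that each iteration loses at most $4N/m$ targets, except with probability $T^{-4}$.

Fix an iteration. Let $B$ be the set of weak errors in $P$, and let $B'\subseteq B$ be those sampled in this iteration. Let $C^*$ be the container from Lemma~\ref{lem:container}, and let $U$ be the chosen union. For one of the $m$ chosen containers, at most $|B'|/m$ elements of $B'$ are covered by it alone. Replacing it by $C^*$ cannot increase the coverage. Therefore
\begin{equation}\label{eq:swap}
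|(B'\cap C^*)\setminus U|\le|B'|/m .
\end{equation}
If $\rho=1$, this proves the claim. Suppose that $\rho=n/D$.

We have $D\le|W|\le K$, $D/k\le8m\Theta\ell$ and $E\le S$. With the hypothesis on $s|W|/N$, these give
\[
\frac{(h+L)D}N=O\Big(Lm\ell^2\Big(\Theta+\frac{s|W|}N\min(K,\Theta^2)\Big)\Big)
=O\Big(L^2m\ell^2\frac ME\Big),
\]
where the constants do not depend on $C_3$. For large $C_3$, \eqref{eq:params} thus yields $\rho N\ge20m^2(h+L)$.

Except with probability $e^{-\rho N/3}$, we have $|B'|\le2\rho N$. The family of containers is determined before the sample is drawn, and it has at most $2^{m(h+1)}$ unions of $m$ members. For a fixed union $U'$ with $|(B\cap C^*)\setminus U'|>4N/m$,
\[
\Prob\big(|(B'\cap C^*)\setminus U'|\le2\rho N/m\big)\le e^{-\rho N/(2m)}\le e^{-10m(h+L)}.
\]
By a union bound, except with probability $T^{-4}$, no such union satisfies \eqref{eq:swap}. Hence $|(B\cap C^*)\setminus U|\le4N/m$. All targets lie in $B\cap C^*$, so the claim follows.
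\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
The case $M=SK$ is immediate, so let $M<SK$. There are at most $2L$ rounds. In each round $s>1$, so there are at most $L$ values of $b$ and at most $C_0L^2$ tests. A test uses at most $L+1$ batches. This gives $O(L^4)$ batches in total.

The last batch of a test has at most $D_{4C_0L}\le n$ queries per cell. In every other batch, the number of queries in a cell is binomial with mean at most $n$. So no batch exceeds $2n$ queries in a cell, except with probability $T^{-3}$. A test marks at most $2\tau N\le2C_0LN/s=2C_0LE$ cells, so $O(L^4E)$ cells are discarded.

We prove by induction that $G$ has at most $N$ weak errors at the start of each round. This is trivial when $N=SK$. Assume it for the current round. In this proof, light refers to $G$ and to the value $s=N/E$.

{\em Cells that are not light.} Each such cell has a number of weak errors in $(b,2b]$ for exactly one $b$ used in Step~1. Call the cell {\em $b$-heavy} if it also has at least $b/8$ strong errors. The cells that are neither light nor heavy contain at most $N/8$ strong errors in total.

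Fix $b$. Call a test {\em good} if all of the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item At most $2\tau N$ weak errors have their arm in $W$.
\item $|W|\le2\tau K$.
\item Among the arms of $W$, every $b$-heavy cell has at most $4C_0L$ weak errors and at least one strong error.
\item The call to \textsc{Narrow} loses at most $8L\tau N/m$ of its targets.
\end{enumerate}
If $\tau=1$, then (i)--(iii) always hold. Otherwise $\tau b=C_0L$. Then (i) has probability at least $1/2$ by Markov's inequality, and (ii) or (iii) fails with probability at most $3Se^{-C_0L/8}$. Under (i) and (ii), Lemma~\ref{lem:narrow} applies, since
\[
\frac{4C_0L|W|}{2\tau N}\le\frac{4C_0LK}N\le\frac{4C_0LK}E .
\]
So a test is good with probability at least $1/3$. The tests are independent, and one of them is good except with probability $T^{-3}$.

In a good test, every $b$-heavy cell contains a target of the call by (iii), and the marking takes place by (i). Thus at most $8L\tau N/m$ of these cells are left unmarked. Together they contain at most
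\[
2b\cdot\frac{8L\tau N}m\le\frac{16C_0L^2N}m=\frac N{8L}
\]
errors. Summing over $b$, the undiscarded heavy cells contain at most $N/8$ strong errors.

{\em Light cells.} In Step~2 we have $s|W|/N=K/E$. By Lemma~\ref{lem:narrow}, at most $4LN/m\le N/8$ strong errors in light cells lie outside $P$.

{\em Refitting.} The matrix $F$ is consistent with the answers, so Step~3 finds some model matrix $F'$. We claim that $|F'-y|>\gamma$ on at most $N/8$ pairs of $P$. If $n\ge D_s$, then all of $P$ is queried and there is no such pair. Otherwise $s\ge\Theta\ell$, because $n\ge16m\Theta\ell$. Then $D_s\le16ms$. A fixed model matrix with more than $N/8$ such pairs is consistent with the sample with probability at most
\[
\exp\Big(-\frac{nN}{8D_s}\Big)\le\exp\Big(-\frac{nE}{128m}\Big)\le\exp(-C_3LM).
\]
There are at most $|\Gamma|^{S\Theta}(\Theta|\Gamma|)^K=e^{O(LM)}$ model matrices. The claim therefore holds except with probability $T^{-3}$.

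After the round, a pair with $|\hat f-y|>\eta+4\gamma$ is either an old strong error outside $P$ or one of the pairs just counted. There are at most $4\cdot N/8=N/2$ of them, which completes the induction.

After the last round, at most $2^{-I}SK\le E$ pairs of $G$ have $|\hat f-y|>8L\gamma$. They occupy at most $E$ cells. On every other undiscarded cell, $|\hat f-F|\le9L\gamma$. We have excluded $O(L^2)$ events, each of probability at most $T^{-3}$.
\end{proof}

\section{Final Regret Calculation}\label{app:final}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The algorithm sees a context only through its cell. We may therefore draw in advance, for each phase and each available pair $(c,a)$, the $n_\gamma$ independent rewards that a query would average. They are independent of the sequence of cells and of the algorithm's random choices. They are sub-Gaussian with a constant parameter, and their mean is within $\gamma_1\le\gamma/2$ of $F(c,a)$. So \eqref{eq:good} holds in a given phase except with probability $T^{-2}$. Conditioning on these rewards puts us in the setting of Lemma~\ref{lem:complete}.

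By the Chernoff bound, every cell receives at least $2nn_\gamma$ visits in every full batch, except with probability $T^{-2}$. There are $O(L)$ phases, and a trial has regret at most $1$. All failure events together thus contribute $O(1)$ to the expected regret. It remains to bound the regret before the first failure.

Define the gap of an available pair $(c,a)$ as $\max_{a'}F(c,a')-F(c,a)$, with the maximum over the menu of $c$. The regret of a trial exceeds the gap of the pair played by at most $2\gamma_1$. Call a cell {\em sound at level $\Delta$} if one of its active arms has gap $0$ and all of them have gap at most $\Delta$. Initially every cell is sound at level $2$.

We have $9L\gamma=\Delta/8$. If a cell is sound at level $\Delta$ and is estimated to this accuracy, then the elimination rule leaves it sound at level $\Delta/2$. By Lemma~\ref{lem:complete}, only $O(L^4E)$ cells fail to be sound for the first time after phase $\Delta$. Active sets only shrink, so all later gaps in these cells are at most $\Delta$. Later contexts are independent of which cells these are. Their expected contribution over all later trials is therefore
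\[
O\Big(T\cdot\frac{L^4E}S\cdot\Delta\Big)=O(L^4\eps T).
\]

Phase $\Delta$ lasts $O(L^4Snn_\gamma)=\tO(M/(\eps\Delta))$ trials. The cells that have been sound so far contribute $\tO(M/\eps)$ during it. After the last phase, such cells have gaps below $\eps$. Summing over the phases gives
\[
\E[R(T)]=\tO\big(\gamma_1T+\eps T+M/\eps\big)=\tO\big(\gamma_0T+\sqrt{MT}\big).\qedhere
\]
\end{proof}

\section{Proof of Lower Bounds}

The letters $k$, $D$, $J$, $b$ and $\eps$ are redefined in this section. We use the $S$ cubic cells of the smooth model. The {\em core} of a cell is the concentric cube with half its side. Let $\phi:[0,1]^d\to[0,1]$ equal $1$ on all cores. We bound the regret averaged over a random instance, which also bounds the worst-case regret.

\subsection{The Cost with Known Types}

This is the standard argument of \cite{ACFS02}, applied in every cell as in \cite{Sli14}.

\begin{lemma}\label{lem:oracle}
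Let $2\le\Theta'\le K$, and let the menus be full. Suppose that each cell independently chooses a uniformly random arm in $[\Theta']$. That arm has mean $\frac12+\eps\phi(x)$ in the cell, and all other means are $\frac12$. If $T\eps^2\le S\Theta'/4$, then $\E[R(T)]\ge2^{-d-2}\eps T$.
\end{lemma}

\begin{proof}
Fix a cell, a trial $t$, and the choices of the other cells. Let $\Prob_j$ be the law of the history before $t$ when the cell chooses arm $j$. Let $\Prob_0$ be its law when all means in the cell are $\frac12$. The cell is visited at most $T/S$ times in expectation, so $\sum_j\mathrm{KL}(\Prob_0\|\Prob_j)\le\eps^2T/(2S)$. By the inequalities of Pinsker and Jensen, the total variation distance from $\Prob_0$ to $\Prob_j$ is at most $1/4$ on average over $j$. The context $x_t$ is independent of this history. Given that it lies in the core, the algorithm thus plays the chosen arm with probability at most $1/\Theta'+1/4\le3/4$. Every other arm has regret $\eps$.
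\end{proof}

\subsection{The Cost of Hidden Types}

\paragraph{The Graph}
Fix integers $k,J\ge1$. By the pigeonhole principle, there is a set $\Sigma\subseteq[J]^k$ of vectors with a common squared Euclidean norm $\varrho$ and with size
\[
D=|\Sigma|\ge J^{k-2}/k .
\]
Take left vertices $v\in[J]^k$ and right vertices $b\in[2J]^k$. The edge set $\cE$ consists of the pairs $(v,v+z)$ with $z\in\Sigma$, and this edge has {\em color} $v+2z$. Left degrees equal $D$, right degrees are at most $D$, and there are fewer than $(3J)^k$ colors.

Call a pair $(v,b)$ {\em far} if $|b-v|^2\ge\varrho+2$. A far pair is not an edge. If distinct edges $(v,v+z)$ and $(v',v'+z')$ have the same color, then $z\ne z'$ and
\begin{equation}\label{eq:induced}
|(v'+z')-v|^2=|2z-z'|^2=\varrho+2|z-z'|^2\ge\varrho+2 .
\end{equation}
So the left end of either edge is far from the right end of the other. In particular, an edge is determined by its color and either one of its ends.

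\paragraph{The Random Instance}
Let $\kappa,\sigma\ge2D$ be integers. Give each right vertex its own {\em group} of $\kappa$ arms, and each left vertex its own {\em block} of $\sigma$ cells. Let $\nu$ be the total measure of the cores of all cells in blocks.

For each edge $e=(v,b)$, choose an arm $a_e$ in group $b$, uniformly subject to these arms being distinct. The type of $a_e$ is the color of $e$, and all other arms have type $0$. Independently, each cell of block $v$ chooses at most one edge at $v$. It picks each edge with probability $1/(2D)$, and none with probability $1/2$. Let $O_e$ be the set of cells that choose $e$. Define
\begin{equation}\label{eq:hard}
f_a(x)=f_a^0(x)+\eps\phi(x)\,\mathbb I\{\text{the cell of $x$ chose an edge whose color is the type of $a$}\}.
\end{equation}
The baseline $f^0\le\frac12$ and the menus are deterministic. For $x$ in block $v$ and $a$ in group $b$, we require the following.
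\begin{itemize}[itemsep=0pt]
\item If $(v,b)$ is an edge, then $a$ is available and $f_a^0(x)=\frac12$.
\item If $(v,b)$ is far, then either $a$ is unavailable or $f^0_a(x)\le\frac12-\kappa\eps$.
\end{itemize}

\begin{lemma}\label{lem:rs}
Let $H=|\cE|\kappa D=J^k\kappa D^2$. There is an absolute constant $c_0>0$ such that, if $\nu\kappa D\ge1/c_0$, $H\le T$ and $T\eps^2\le c_0H$, then every algorithm has $\E[R(T)]\ge\nu\eps T/128$.
\end{lemma}

\begin{proof}
We may assume that $\E[R(T)]\le\eps T$. Call a play far if its block and group form a far pair. Such a play has regret at least $(\kappa-1)\eps\ge\kappa\eps/2$. So the expected number of far plays is at most $2T/\kappa$.

{\em Removing one edge.} Fix $e=(v,b)$, and let $\cZ_e$ be the collection of all $(a_{e'},O_{e'})$ with $e'\ne e$. Given $\cZ_e$, the arm $a_e$ is uniform on at least $\kappa/2$ arms. The set $O_e$ is independent of it, and contains any given cell with probability at most $1/D$.

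The {\em null instance} for $e$ is obtained by emptying $O_e$ and giving $a_e$ type $0$. It is determined by $\cZ_e$, and its means differ from the true ones by at most $\eps$. Let $e'$ range over the other edges with the color of $e$, and define weights on cell-arm pairs by
\[
w_e(c,a)=\begin{cases}
2/(\kappa D)&\text{if $c$ is in block $v$ and $a$ is in group $b$},\\
1/D&\text{if $c$ is in block $v$ and $a=a_{e'}$ for some $e'$},\\
1/D&\text{if $c\in O_{e'}$ for some $e'$ and $a$ is in group $b$},\\
0&\text{otherwise}.
\end{cases}
\]
These weights are determined by $\cZ_e$. The weight $w_e(c,a)$ bounds the conditional probability that the two instances differ at $(c,a)$. Indeed, a difference requires both $c\in O_e$ and $a=a_e$ in the first case. It requires $c\in O_e$ in the second case, and $a=a_e$ in the third, where we use $2/\kappa\le1/D$. It is impossible in the fourth.

Let $\Lambda_e$ be the total $w_e$-weight of the $T$ plays. A given play falls under each of the first three cases for at most one edge $e$, since an edge is determined by its two ends, or by one end and its color. By \eqref{eq:induced}, the second and third cases concern only far plays. Therefore
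\[
\sum_e\E\Lambda_e\le\frac{2T}{\kappa D}+\frac2D\cdot\frac{2T}\kappa=\frac{6T}{\kappa D}.
\]
Put $\lambda=96T/H$. By Markov's inequality, the average over $e$ of $\Prob(\Lambda_e>\lambda)$ is at most $1/16$.

{\em Change of measure.} Stop the process just before the first play that would take its $w_e$-weight above $\lambda$. Let $Z_e$ count the plays of $a_e$ in cells of $O_e$, and let $Z'_e$ count those made before stopping. Let $\Prob$ be the joint law of $\cZ_e$, $a_e$, $O_e$ and the stopped history. Let $\Prob_0$ be the corresponding law when the rewards come from the null instance. Under $\Prob_0$, the history is independent of $(a_e,O_e)$ given $\cZ_e$. Together with the chain rule for Gaussian observations, this gives
\[
\E_0Z_e'\le\lambda,\qquad \mathrm{KL}(\Prob_0\|\Prob)\le\eps^2\lambda/2 .
\]
Put $\mu=\nu T/(8|\cE|)$. For small $c_0$, the inequalities of Markov and Pinsker yield
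\[
\Prob(Z_e'\ge\mu/2)\le\frac{2\lambda}\mu+\frac{\eps\sqrt\lambda}2
\le\frac{1536}{\nu\kappa D}+\sqrt{24c_0}\le\frac1{16}.
\]
We have $Z_e=Z_e'$ unless $\Lambda_e>\lambda$. So the average over $e$ of $\Prob(Z_e\ge\mu/2)$ is at most $1/8$.

{\em Regret.} A binomial variable is at least the integer part of its mean with probability at least $1/2$ \cite{KB80}. If the mean is at least $1$, that integer part is at least half of the mean. Hence $|O_e|\ge\sigma/(4D)$ with probability at least $1/2$. In that case, the number $V_e$ of contexts that fall in the cores of $O_e$ is binomial with mean at least $2\mu\ge\nu\kappa D/4\ge1$. Thus $\Prob(V_e\ge\mu)\ge1/4$.

In the cores of $O_e$, the arm $a_e$ has mean $\frac12+\eps$. The other arms of its type are far by \eqref{eq:induced}, so every other available arm has mean at most $\frac12$. The sets $O_e$ are disjoint, and therefore
\[
\E[R(T)]\ge\eps\sum_e\E(V_e-Z_e)_+\ge\eps\,|\cE|\Big(\frac14-\frac18\Big)\frac\mu2=\frac{\nu\eps T}{128}.\qedhere
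\]
\end{proof}

\subsection{Embedding in the Smooth Model}

Choose $\phi$ to vanish on cell boundaries and to be $O(1/\eps_*)$-Lipschitz. For $1\le p'\le p$, the cube $[0,1]^{p'}$ contains a grid of at least $\eps_*^{-p'/\beta}+1$ points with spacing at least $\eps_*^{1/\beta}/2$. Represent each type by a grid point in the last $p'$ coordinates of $\theta$. Let $\omega_j$ be a smooth bump in these coordinates, with values in $[0,1]$, that equals $1$ at the point of type $j$ and $0$ at the other grid points. By scaling, its derivative bounds and H\"older constant are $O(1/\eps_*)$.

The perturbations in Lemmas~\ref{lem:oracle} and~\ref{lem:rs} now have the form $\eps\phi(x)\omega_j(\theta)$, with at most one $j$ in each cell. If $\eps\le c\eps_*$ for a small constant $c$, then the size, Lipschitz constant, derivative bounds and H\"older constant of such a perturbation are all at most $1/4$.

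Put
\[
\Theta'=\min\{K,\lfloor\eps_*^{-q}\rfloor\},\qquad Y=\min\{S,K,\eps_*^{-2q}\}.
\]
Both tend to infinity with $T$. From \eqref{eq:M} and \eqref{eq:eps},
\begin{equation}\label{eq:split}
\max\{S\Theta',KY\}\le T\eps_*^2=O(S\Theta'+KY).
\end{equation}
Apply Lemma~\ref{lem:oracle} with $p'=p$ and $\eps=c\sqrt{S\Theta'/T}$, giving the first $\Theta'$ arms distinct types and the rest type $0$. It yields regret $\Omega(\sqrt{S\Theta'T})$, with full menus and even with known positions. By \eqref{eq:split}, it remains in both theorems to obtain $\sqrt{KYT}$, up to the stated loss.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $p'=p$ and
\[
k=\lceil\sqrt{\ln Y}\rceil,\qquad J=\lfloor Y^{1/(2k)}/3\rfloor,\qquad
\kappa=\lfloor K/(2J)^k\rfloor,\qquad\sigma=\lfloor S/J^k\rfloor .
\]
There are fewer than $(3J)^k\le\sqrt Y\le\eps_*^{-q}$ colors, so the grid has enough points. Since $2D(2J)^k\le2(2/9)^kY\le\min(S,K)$, we have $\kappa,\sigma\ge2D$. Also $\nu\ge2^{-d-1}$ and $D\to\infty$. Finally $H\le KY\le T$, and
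\[
H\ge2^{-k-1}k^{-2}KJ^{2k-4}=KY\,e^{-O(\sqrt{\log T})}.
\]
Let $f^0\equiv\frac12$, and remove from the menu of each block the groups that are far from it. Take $\eps=c\sqrt{H/T}$, which is at most $c\eps_*$ by \eqref{eq:split}. For small $c$, every instance \eqref{eq:hard} lies in the smooth model, and Lemma~\ref{lem:rs} gives regret $\Omega(\sqrt{HT})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
If $\alpha\le1/4$, then $K\eps_*\le K^{4/3}T^{-1/3}=O(1)$, as claimed. Take $k=\lfloor\sqrt p\rfloor\ge3$, $p'=p-k$ and
\[
J=\lfloor Y^{(k-1)/(2k^2)}/3\rfloor,\qquad
\kappa=\lfloor K/(2J)^k\rfloor,\qquad\sigma=\lfloor S/(3J^k)\rfloor .
\]
Since $p\ge k^2$, we have $(3J)^k\le\eps_*^{-q(1-1/k)}\le\eps_*^{-p'/\beta}$, so the grid has enough points. Since $J^{2k}\le Y^{1-1/k}$, we have $\kappa,\sigma\ge2D$ for large $T$. Also $\nu\ge1/12$, $D\to\infty$, $H\le KY\le T$, and
\[
H=\Omega(KJ^{2k-4})=\Omega(KY^{1-3/k}).
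\]

Give each left vertex $v$ its own interval of $3\sigma$ consecutive cells, and let the middle third be its block. Let $\chi_v$ equal $1$ on the block and $0$ outside the interval, and interpolate linearly in between. This function is $O(J^k)$-Lipschitz. Write $\theta'$ for the first $k$ coordinates of $\theta$. Place the arms of group $b$ at $\theta'=b/(2J)$, and any leftover arms at $\theta'=0$. Use full menus and the baseline $f_a^0(x)=g^0(x,\theta_a)$, where
\[
g^0(x,\theta)=\frac12-\kappa\eps\sum_v\chi_v(x)\big(|2J\theta'-v|^2-\varrho\big)^2 .
\]
It is at most $\frac12$ everywhere, equals $\frac12$ on edges, and is at most $\frac12-\kappa\eps$ on far pairs.

The squared polynomial and all of its derivatives are $O(J^4)$ on the unit cube, and the intervals are disjoint. So the size, Lipschitz constant, derivative bounds and H\"older constant of $g^0-\frac12$ are all
\[
O(\kappa\eps J^{k+4})=O(K\eps J^4)=O(Y^{2/k}\eps/\eps_*),
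\]
where the last step uses $K\eps_*=O(1)$. Take $\eps=cY^{-2/k}\sqrt{KY/T}$, which is at most $cY^{-2/k}\eps_*$ by \eqref{eq:split}. For small $c$, every instance \eqref{eq:hard} then lies in the smooth model, and $T\eps^2=c^2KY^{1-4/k}\le c_0H$. Lemma~\ref{lem:rs} gives regret $\Omega(Y^{-2/k}\sqrt{KYT})$. Since $Y\le K$, the theorem follows.
\end{proof}

\end{document}
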